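\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\E}{\mathbb E}
\newcommand{\HQ}{H_{\mathbb Q}}
\newcommand{\res}{{\upharpoonright}}
\setlist[enumerate]{leftmargin=*,itemsep=6pt,topsep=6pt}

\title{When Does the Order of Evidence Matter?\\
A Dichotomy for Measurable Inductive Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5em}
\begin{abstract}
Can an inductive learner afford to forget the order in which its
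observations arrived? \citet{lu2026} proved in ZFC that it can: if a
class can be predicted with finitely many mistakes against every fixed
target, then the unordered set of observations suffices. We show that
this fails for measurable learners. There is a class of VC dimension one
on which an explicit learner makes finitely many mistakes, together with
a random stream on which every measurable learner that ignores order is
no better than a coin at each label not implied by the past. The example
belongs to a dichotomy for problems in which observations reveal the
target up to a countable equivalence relation. If the relation is smooth,
order can be ignored. Otherwise, learners that ignore order can make
$o(n)$ mistakes in $n$ rounds but can guarantee no fixed sublinear rate.
In that case $n+1$ states of additional memory restore finitely many
mistakes, and $o(n)$ states do not. We also characterize, for all Borel
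classes, when a Borel learner can ignore order and remain consistent.
\end{abstract}

\section{Introduction}
A familiar requirement on rational inference is that conclusions should
depend on the evidence and not on the order in which it was acquired
\citep[see][]{weisberg2009}. Many learning rules satisfy it, including
Bayesian conditioning on conditionally i.i.d.\ data, exponential weights,
and regularized risk minimization with fixed tie-breaking. We ask whether
the requirement can prevent a learner from succeeding. The setting is
that of \citet{lu2024,lu2026}. An unknown hypothesis labels an arbitrary
infinite sequence of inputs, and a learner is \emph{consistent} if it
makes finitely many prediction errors for each target and each sequence.

Earlier results suggest that order is dispensable. The optimal algorithm
of \citet{littlestone1988} for uniform mistake bounds uses only the set
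of observed examples. In computable learning from text, every learner
can be replaced by one that is invariant under rearrangement
\citep{schaefer1984,fulk1990}. For consistency, \citet{lu2026} proved a
normal form covering all binary classes: if any learner succeeds, then
so does one that sees only the set of past examples. That proof
well-orders the examples. Lu observed that the auxiliary order on traces
in the theorem requires the axiom of choice. This leaves open whether the
conclusion about learners has a more constructive proof, and whether it
holds for learners whose error probabilities are defined.

It does not. Consider the class $\HQ=\{h_\theta:\theta\in[0,1]\}$ on the
unit square, where
\begin{equation}\label{eq:example}
 h_\theta(u,t)=1\quad\Longleftrightarrow\quad
 u-\theta\in\mathbb Q\ \text{ and }\ t\le\theta.
\end{equation}
A positive example reports $\theta$ up to a rational error. A learner can
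wait for the first such report, enumerate its rational translates, and
eliminate them one at a time. This learner is consistent, and it uses one
fact about order: which positive example came first. We prove that a
measurable learner without information about order can be forced to make
almost linearly many mistakes. This holds even if it is randomized and
knows how often each example has appeared.

Our main result replaces thresholds by any separable class and rational
translation by any countable Borel equivalence relation. Order can be
ignored exactly when the relation is smooth, that is, when its classes
can be named measurably. In the other case we determine the cost of
ignoring order, both in mistakes and in memory.

The lower and upper bounds rest on the same observation. Nature can
confuse the learner by presenting a copy of the entire past, altered to
point toward a rival hypothesis. Once order is forgotten, the copy and
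the original are indistinguishable. Each copy yields a mistake with
probability one half, but it takes as many rounds as the past that it
imitates. Repeating this step for long enough defeats any prescribed
sublinear rate. Conversely, a voting rule forces the number of rounds
spent per mistake to tend to infinity.

Section~\ref{sec:setup} states the dichotomy and a characterization for
arbitrary Borel classes. Section~\ref{sec:proof} proves them.
Section~\ref{sec:discussion} derives consequences for the role of choice,
treats exchangeable inputs, and discusses related work.

\section{Setup and characterization}\label{sec:setup}
We work in ZFC except in Corollary~\ref{cor:choice}. Let $X$ be a
standard Borel space, and put $2=\{0,1\}$ and $Z=X\times2$. A
\emph{Borel class} is a family $H=\{h_\theta:\theta\in\Theta\}$ of
functions $X\to2$, with $\Theta$ standard Borel and
$(\theta,x)\mapsto h_\theta(x)$ Borel. \emph{Measurable} means
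universally measurable. Thus our lower bounds cover a larger family of
learners than the Borel ones used in our upper bounds.

Fix a Borel linear order on $Z$. Finite sets and multisets of examples
are represented by their sorted lists.

\paragraph{Prediction protocol.}
A \emph{history} is an element of $Z^{<\omega}$. A \emph{stream} for $H$
is a sequence $\sigma=(z_n)_{n\ge1}$, with $z_n=(x_n,y_n)$, such that one
$h\in H$ satisfies $y_n=h(x_n)$ for all $n$. The streams form an analytic
set $\Omega_H$. Write $\tr(\sigma)$ for the set of entries of a finite or
infinite sequence. Two sequences \emph{conflict} if, for some $x$, one
contains $(x,0)$ and the other contains $(x,1)$.

A \emph{learner} is a map $A:Z^{<\omega}\times X\to[0,1]$, giving the
probability of predicting $1$. Its expected number of mistakes in $n$
rounds is
\[
 M_n(A,\sigma)=\sum_{i=1}^n
 \bigl|A((z_1,\ldots,z_{i-1}),x_i)-y_i\bigr|.
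\]
We call the $i$th summand the \emph{loss} at round $i$. The learner is
\emph{consistent} if $\sup_nM_n(A,\sigma)<\infty$ for every stream.
Rounding $A$ to the nearest label at most doubles each loss, so a
consistent learner may be taken to be deterministic.

\paragraph{Ignoring order.}
A learner is \emph{order-free} if permuting $\tau$ does not change
$A(\tau,x)$. It may use the round number and all multiplicities. It is
\emph{set-driven} if $A(\tau,x)$ depends only on $\tr(\tau)$ and $x$,
which is a stronger requirement.

To measure how much order is needed, we also consider learners
\emph{with $S(n)$ states}. After $n$ rounds, such a learner has the
multiset of past examples and a state in $\{1,\ldots,S(n)\}$. The initial
state is fixed. The prediction is a function of the multiset, the state,
and the new input. The next state is a function of the multiset, the
state, and the new labeled example. The learner is called Borel or
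measurable when both functions are.

\paragraph{Hinted classes.}
Let $G=\{g_\theta:\theta\in\Theta\}$ be a Borel class on a space $Q$ of
\emph{questions}. Call $G$ \emph{separable} if there is a countable set
$Q_0\subseteq Q$ on which $g_\theta$ and $g_{\theta'}$ differ whenever
$\theta\ne\theta'$. Let $\sim$ be a Borel equivalence relation on
$\Theta$ with countable classes, such as the orbit relation of a Borel
action of a countable group. The \emph{hinted class} $H(G,\sim)$ has
domain $X=\Theta\times Q$ and hypotheses
\[
 h_\theta(u,t)=
 \begin{cases}
 g_\theta(t),&u\sim\theta,\\
 0,&u\not\sim\theta.
 \end{cases}
\]
We call $u$ the \emph{hint} of the input. The relation $\sim$ is
\emph{smooth} if there is a Borel map $\varphi:\Theta\to\mathbb R$ such
that $\theta\sim\theta'$ exactly when $\varphi(\theta)=\varphi(\theta')$.

\subsection{The dichotomy}

\begin{theorem}[The cost of ignoring order]\label{thm:main}
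Let $G$ be a separable Borel class and let $\sim$ be a Borel equivalence
relation with countable classes. Then $H=H(G,\sim)$ has a consistent
Borel learner. If $\sim$ is smooth, this learner can be chosen
set-driven. If $\sim$ is not smooth, the following hold.
\begin{enumerate}
\item \textbf{No sublinear rate.} Let $R(n)=o(n)$ be positive. There are
a random stream $\sigma$ and a fixed infinite set of \emph{test rounds}
such that, at every other round, all hypotheses agreeing with the history
give the correct label. Every measurable order-free learner $A$ has
expected loss exactly $1/2$ at each test round, and satisfies
\[
 \Pr\Bigl[\limsup_{n\to\infty}\frac{M_n(A,\sigma)}{R(n)}=\infty\Bigr]
 \ge\frac13.
\]
\item \textbf{Vanishing error frequency.} Some Borel set-driven learner
has $M_n=o(n)$ on every stream.
\item \textbf{Memory.} Some Borel learner with $n+1$ states is
consistent. No measurable learner with $o(n)$ states is consistent.
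\end{enumerate}
\end{theorem}

The random stream in part~1 does not depend on the learner. Taking $R=1$
shows that $H$ has a consistent measurable order-free learner if and only
if $\sim$ is smooth.

The class $\HQ$ falls in the nonsmooth case, by Vitali's argument. Its VC
dimension is one. Indeed, if some hypothesis labels both $(u,t)$ and
$(u',t')$ by $1$, with $t\le t'$, then $u\sim u'$, and every hypothesis
positive on the second input is positive on the first.

\subsection{Arbitrary Borel classes}
The next theorem is a measurable counterpart of the finite-evidence
characterization of \citet{lu2026}. Evidence is now selected from a whole
stream, and the selection may use its order. For a function
$\nu:Z^\omega\to\omega$, put
\[
 \ev(\sigma)=\{z_1,\ldots,z_{\nu(\sigma)}\}.
\]

\begin{theorem}[Characterization of order-free consistency]\label{thm:char}
For a Borel class $H$, the following are equivalent.
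\begin{enumerate}[label=(\roman*)]
\item $H$ has a consistent Borel order-free learner.
\item $H$ has a consistent Borel set-driven learner.
\item There is a Borel function $\nu:Z^\omega\to\omega$ such that no two
conflicting streams $\sigma,\sigma'\in\Omega_H$ satisfy
\begin{equation}\label{eq:clash}
 \ev(\sigma)\subseteq\tr(\sigma')\quad\text{and}\quad
 \ev(\sigma')\subseteq\tr(\sigma).
\end{equation}
\end{enumerate}
\end{theorem}

\section{Proofs of the dichotomy and the characterization}\label{sec:proof}
For $\alpha,\beta\in2^\omega$, write $\alpha=^*\beta$ if they differ in
finitely many places. Digits are indexed from $0$, and $\alpha\res j$
denotes the first $j$ digits. We use four results from descriptive set
theory.
\begin{enumerate}[label=(D\arabic*)]
\item If $P\subseteq U\times V$ is Borel, with $U,V$ standard Borel, and
every section $P_u$ is countable, then $D=\{u:P_u\ne\varnothing\}$ is
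Borel. There are Borel maps $\gamma_1,\gamma_2,\ldots:D\to V$ with
$P_u=\{\gamma_i(u):i\ge1\}$ for $u\in D$
\citep[Lusin--Novikov;][18.10 and 18.15]{kechris1995}.
\item Two disjoint analytic sets are separated by a Borel set
\citep[14.7]{kechris1995}.
\item Given countably many Borel subsets of a standard Borel space, some
Polish topology with the same Borel sets makes all of them clopen
\citep[Section~13.A]{kechris1995}.
\item If a Borel equivalence relation $\sim$ on a Polish space $\Theta$
is not smooth, there is a continuous injection $F:2^\omega\to\Theta$
such that $\alpha=^*\beta$ exactly when $F(\alpha)\sim F(\beta)$
\citep{hkl1990}.
\end{enumerate}

\subsection{Learners}\label{sec:upper}
The upper bounds hold for more than hinted classes. Call a Borel class
\emph{locally countable} if $\{\theta:h_\theta(x)=1\}$ is countable for
every $x$. By (D1), each nonempty such set has an enumeration
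$\theta_1(x),\theta_2(x),\ldots$ that is Borel in $x$. We call it the
\emph{list} of $x$; the list is empty if the set is. Every hinted class
is locally countable.

\begin{lemma}[Remembering one example]\label{lem:first}
Every locally countable class has a consistent Borel learner with $n+1$
states.
\end{lemma}
\begin{proof}
Predict $0$ until a positive example $(x,1)$ appears. Thereafter use the
first hypothesis on the list of this $x$ that agrees with the history,
and predict $0$ if there is none. On a stream, the target occurs at some
position $i$ of the list. Each later mistake eliminates an earlier
position, so there are at most $i$ mistakes in total.

The state records either that no positive example has appeared, or the
position of the first one in the sorted multiset. The old state and the
old multiset identify that example, so its position can be updated when a
new example arrives.
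\end{proof}

\paragraph{The smooth case.}
Let $\varphi$ witness that $\sim$ is smooth. Its fibers are countable. By
(D1), each fiber $\varphi^{-1}(r)$ has an enumeration that is Borel in
$r$. Modify the learner above as follows. Take the hint $u$ of the least
positive example in the sorted history, and use the enumeration of
$\varphi^{-1}(\varphi(u))$ as the list. This learner is Borel and
set-driven. Along a stream with parameter $\theta$, every positive
example has $\varphi(u)=\varphi(\theta)$. The list therefore never
changes, and the same elimination argument gives consistency.

Without smoothness, each positive example brings its own list, and an
order-free learner cannot tell which list is oldest. We let all of them
vote. A list votes only when a wrong vote would exhaust the part of it
currently in use.

\begin{lemma}[Voting]\label{lem:vote}
Every locally countable class has a Borel set-driven learner with
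$M_n=o(n)$ on every stream.
\end{lemma}
\begin{proof}
We first construct an order-free learner. Epoch $k$ consists of the
rounds $n$ with $2^k\le n<2^{k+1}$. At such a round, each earlier
occurrence of a positive example is a \emph{voter}. Its \emph{survivors}
are those of the first $k$ entries of its list that agree with the whole
history. It votes for $b$ if it has a survivor and all its survivors give
the current input the label $b$. Otherwise it abstains. The learner
predicts the label with more votes, and predicts $0$ in a tie. This rule
is Borel and order-free.

Fix a stream. A voter that votes wrongly loses all its survivors for the
rest of the epoch. Hence
\begin{equation}\label{eq:once}
 \text{each voter casts at most one wrong vote in each epoch.}
\end{equation}
Suppose first that only finitely many rounds are positive. A mistake at a
negative round requires a wrong vote, so \eqref{eq:once} gives
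$M_n=O(\log n)$.

Now suppose that infinitely many rounds are positive, and fix $J\ge1$.
For all sufficiently large $k$, the first $J$ voters are present
throughout epoch $k$, and each has the target among its first $k$
entries. These voters never vote wrongly in that epoch. Whenever one of
them abstains, its survivors disagree, so the revealed label eliminates
one of them. Each therefore abstains at most $k$ times in the epoch.

Outside at most $Jk$ rounds of the epoch, there are at least $J$ correct
votes, and a mistake requires at least $J$ wrong votes. There are fewer
than $2^{k+1}$ voters. By \eqref{eq:once}, the epoch contains at most
$Jk+2^{k+1}/J$ mistakes. Summing over $k\le\log_2n$ gives
\[
 \limsup_{n\to\infty}\frac{M_n}{n}\le\frac4J.
\]
Since $J$ was arbitrary, $M_n=o(n)$.

To make the learner set-driven, repeat the known label on an input seen
before, and otherwise apply the rule to the history with repetitions
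removed. Its mistakes are those of the order-free rule on the subsequence
of new inputs. If this subsequence is finite, so is the number of
mistakes. If it is infinite, it is a stream, and the bound applies.
\end{proof}

\subsection{Nonsmoothness implies lower bounds}\label{sec:lower}
Assume that $\sim$ is not smooth. We first find a family of targets
indexed by $2^\omega$ for which hints may be altered in finitely many
digits and questions ask for one digit at a time.

\begin{lemma}[Coding]\label{lem:code}
There are a Borel injection $f:2^\omega\to\Theta$ and, for each finite
binary word $s$, a question $t_s$ and a bit $c_s$ such that
\begin{align}
 \alpha=^*\beta&\quad\Longrightarrow\quad f(\alpha)\sim f(\beta),
 \label{eq:hom}\\
 s\text{ is a prefix of }\alpha&\quad\Longrightarrow\quad
 g_{f(\alpha)}(t_s)=\alpha_{|s|}\oplus c_s.\label{eq:digit}
\end{align}
\end{lemma}
\begin{proof}
By (D3), give $\Theta$ a Polish topology in which
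$\theta\mapsto g_\theta(t)$ is continuous for every $t\in Q_0$. Let $F$
be given by (D4). We choose integers $\ell_0,\ell_1,\ldots$ recursively,
and write $\iota(s)=s_00^{\ell_0}s_10^{\ell_1}\cdots$ for finite and
infinite words $s$.

Suppose that $\ell_0,\ldots,\ell_{n-1}$ have been chosen, and let $s$
have length $n$. The parameters $F(\iota(s)\,0\,0^\omega)$ and
$F(\iota(s)\,1\,0^\omega)$ are distinct. Choose $t_s\in Q_0$ on which
their hypotheses differ, and let $c_s$ be the label given by the first.
By continuity, for all large $\ell$ and both $b\in2$, we have
$g_{F(\beta)}(t_s)=b\oplus c_s$ whenever $\beta$ extends
$\iota(s)\,b\,0^\ell$. Choose $\ell_n$ large enough for all $2^n$ words
$s$.

Then $f=F\circ\iota$ satisfies \eqref{eq:digit}. It satisfies
\eqref{eq:hom} because $\iota$ preserves $=^*$.
\end{proof}

For $\beta\in2^\omega$ and a nonempty word $sb$ with last bit $b$, define
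the labeled example
\[
 e(\beta,sb)=\bigl((f(\beta),t_s),\ b\oplus c_s\bigr).
\]
By the lemma, $h_{f(\alpha)}$ labels $e(\beta,s)$ correctly whenever
$\beta=^*\alpha$ and $s$ is a nonempty prefix of $\alpha$.

\paragraph{Phases and copies.}
Both lower bounds use the following framework. Let $\alpha$ consist of
independent fair bits, and take $h_{f(\alpha)}$ as the target. Divide the
digit positions into consecutive blocks $I_i=[a_i,a_{i+1})$, where
$a_1=0$ and the lengths $T_i\ge1$ are deterministic. We build the stream
in phases, starting from the empty history. Phase $i$ reveals the digits
in $I_i$ and may use finitely many auxiliary fair coins.

The history $P$ before phase $i$ will have a deterministic length and the
following property.
\begin{quote}
$(*)$ Every entry of $P$ is $e(\beta,s)$, where $s$ is a nonempty prefix
of $\alpha\res a_i$ and $\beta$ agrees with $\alpha$ from position $a_i$
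onward. Both $s$ and $\beta\res a_i$ are determined by $\alpha\res a_i$
and the auxiliary coins of earlier phases.
\end{quote}
Fix a phase $i$, put $T=T_i$, and let $w\in2^T$ be the part of $\alpha$
in $I_i$. Let $\xi$ consist of all digits of $\alpha$ outside $I_i$ and
the auxiliary coins of earlier phases. Thus $w$ is uniform and
independent of $\xi$.

For $v\in2^T$, the \emph{copy} $P[v]$ is obtained from $P$ by overwriting
block $I_i$ of every $\beta$ with $v$. By $(*)$,
\begin{equation}\label{eq:copy}
 P[v]\text{ is determined by }\xi\text{ and }v,
 \qquad\text{and}\qquad P=P[w].
\end{equation}
An entry of a copy has the same question and label as the corresponding
entry of $P$, and an equivalent hint. Every hypothesis that agrees with
$P$ therefore agrees with every copy.

Let $\beta^\circ$ be $\alpha$ with block $I_i$ overwritten by zeros. For
$j<T$, the $j$th \emph{test} is
\[
 q_j=e\bigl(\beta^\circ,\alpha\res(a_i+j+1)\bigr).
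\]
Its input is determined by $\xi$ and $w\res j$. Its label is
$w_j\oplus c$, where the bit $c$ is also determined by $\xi$ and
$w\res j$. Appending tests, and copies chosen using $w$ and the coins of
phase $i$, gives a history satisfying $(*)$ for phase $i+1$. In
particular, the resulting infinite sequence is a stream with target
$h_{f(\alpha)}$.

\paragraph{The lower bound on mistakes.}
For each $j<T$, draw a rival word $v^j\in2^T$. It agrees with $w$ before
position $j$, differs from $w$ at position $j$, and has fresh fair bits
after position $j$. Phase $i$ appends
\[
 P[v^0],\ q_0,\ P[v^1],\ q_1,\ \ldots,\ P[v^{T-1}],\ q_{T-1}.
\]
If $n_i$ is the length of the history after this phase, then $n_0=0$ and
\begin{equation}\label{eq:length}
 n_i=n_{i-1}+T_i(n_{i-1}+1).
\end{equation}
The tests occupy deterministic rounds. All other rounds belong to copies,
so their labels are implied by the history.

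\begin{lemma}[Exchange]\label{lem:swap}
Every measurable order-free learner has expected loss $1/2$ on every
test.
\end{lemma}
\begin{proof}
The loss is a measurable function of the coins, since the stream is a
Borel function of them. Consider $q_j$, and condition on
\[
 \xi,\qquad w\res j,\qquad v^0,\ldots,v^{j-1}.
\]
These determine the input of $q_j$, the labeled tests
$q_0,\ldots,q_{j-1}$, and the copies $P[v^0],\ldots,P[v^{j-1}]$. By
\eqref{eq:copy}, the rest of the history before $q_j$ consists of $P[w]$
and $P[v^j]$. The prediction of an order-free learner therefore depends
only on the unordered pair $\{w,v^j\}$.

Each earlier rival depends only on $w\res j$ and its own fresh bits.
Conditionally, $(w,v^j)$ is thus uniform over the ordered pairs of words
that extend $w\res j$ and differ at position $j$. Exchanging the two
words preserves this distribution and the prediction, and it flips the
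label of $q_j$. The losses of one prediction against opposite labels sum
to $1$. Hence the conditional expected loss is $1/2$.
\end{proof}

Let $L_i\in[0,T_i]$ be the total loss on the tests of phase $i$. Its mean
is $T_i/2$. With $p=\Pr[L_i\ge T_i/4]$, we obtain
$T_i/2\le pT_i+(1-p)T_i/4$, so $p\ge1/3$. Consequently, with probability
at least $1/3$, we have $L_i\ge T_i/4$ for infinitely many $i$.

It remains to choose the block lengths. Once $n_{i-1}$ is fixed,
\eqref{eq:length} shows that $n_i$ grows linearly with $T_i$. Since
$R(n)=o(n)$, we can take $T_i$ to be the least positive integer with
$T_i/4\ge i\,R(n_i)$. On the event above, $M_{n_i}\ge i\,R(n_i)$ for
infinitely many $i$. This proves part~1 of Theorem~\ref{thm:main}.

\paragraph{The lower bound on memory.}
Suppose that a measurable learner with $S(n)=o(n)$ states is consistent.
By rounding, assume that it is deterministic. We use the same framework
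with a different phase. Append $P[v]$ for all $v\ne w$, in lexicographic
order, and then append $q_0,\ldots,q_{T-1}$. Take $T_1=1$, so that
$m=|P|\ge1$ in every later phase.

Just before the tests, the history has length $N=m2^T$. Its multiset is
the union of all $2^T$ copies and is determined by $\xi$. Fix $\xi$, and
suppose that two values $w\ne w'$ of the block lead to the same state at
time $N$. Let $j$ be the first position where they differ. The two runs
then receive the same tests $q_0,\ldots,q_{j-1}$ and the same input for
$q_j$. They make the same prediction on $q_j$, but receive opposite
labels. At least one run therefore makes a mistake.

It follows that at most $S(N)$ values of $w$ avoid mistakes on all the
tests. For $i\ge2$, choose $T=T_i$ so large that $S(m2^T)\le2^{T-1}$.
Each such phase contains a mistake with probability at least $1/2$. With
probability at least $1/2$, infinitely many phases do, contrary to
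consistency.

Together with the learners of Section~\ref{sec:upper}, this completes the
proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of the general characterization}
The implication (ii)$\Rightarrow$(i) of Theorem~\ref{thm:char} is
immediate.

\paragraph{A learner selects evidence.}
Assume (i), and let $A$ be a deterministic learner witnessing it. Given
$\sigma\in Z^\omega$, call a history $\tau$ with entries in $\tr(\sigma)$
\emph{locking} for $\sigma$ if
\[
 A(\tau\rho,x)=y
 \quad\text{for all }\rho\in\tr(\sigma)^{<\omega}
 \text{ and }(x,y)\in\tr(\sigma).
\]
Every stream has a locking history, by the argument of \citet{blum1975}.
Indeed, otherwise any history over $\tr(\sigma)$ could be extended within
$\tr(\sigma)$ so as to produce another mistake. Repeating this would give
a stream with the same target and infinitely many mistakes.

Let $\nu(\sigma)$ be the least $n$ such that some locking history has all
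its entries among $z_1,\ldots,z_n$. Put $\nu(\sigma)=0$ if there is no
such $n$. All quantifiers in this definition range over finite sequences
of positions in $\sigma$, so $\nu$ is Borel.

Suppose that streams $\sigma,\sigma'$ satisfy \eqref{eq:clash}. Choose
locking histories $\tau,\tau'$ for them, with entries in
$\ev(\sigma),\ev(\sigma')$ respectively. If $(x,y)\in\tr(\sigma)$ and
$(x,y')\in\tr(\sigma')$, then
\[
 y=A(\tau\tau',x)=A(\tau'\tau,x)=y'.
\]
The outer equalities use locking and \eqref{eq:clash}; the middle one
uses that $A$ is order-free. So the streams do not conflict, and (iii)
holds.

\paragraph{Evidence defines a learner.}
Assume (iii). For $b\in2$, let $C_b$ be the set of pairs $(p,x)$, with
$p$ a finite subset of $Z$, such that some $\sigma\in\Omega_H$ satisfies
\[
 \ev(\sigma)\subseteq p\subseteq\tr(\sigma)
 \quad\text{and}\quad(x,b)\in\tr(\sigma).
\]
Both sets are analytic. They are disjoint, since a common element would
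give two conflicting streams satisfying \eqref{eq:clash}. By (D2), some
Borel set $B$ contains $C_1$ and is disjoint from $C_0$.

Predict $1$ on $(\tau,x)$ exactly when $(\tr(\tau),x)\in B$. This learner
is Borel and set-driven. Along a stream $\sigma$, every $n>\nu(\sigma)$
satisfies $(\{z_1,\ldots,z_{n-1}\},x_n)\in C_{y_n}$, so the prediction at
round $n$ is correct. This proves (ii).\qed

\section{Discussion}\label{sec:discussion}
\subsection{Technical interpretation}
Lu's normal form applies to $\HQ$ and supplies a consistent set-driven
learner. Theorem~\ref{thm:main} shows that every such learner is
nonmeasurable. The use of choice therefore cannot be removed by giving up
the order on traces, or the stabilization of evidence, and retaining only
independence of the order of presentation.

\begin{corollary}[The normal form needs choice]\label{cor:choice}
In ZF with dependent choice, $\HQ$ has a consistent learner. If it has a
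consistent order-free learner, then some set of reals is not Lebesgue
measurable.
\end{corollary}
\begin{proof}
The learner described after \eqref{eq:example} uses only an enumeration
of $\mathbb Q$. For this class, Lemma~\ref{lem:code} has the explicit
witnesses
\[
 f(\alpha)=\sum_{i\ge0}\frac{2\alpha_i}{3^{i+1}},\qquad
 t_s=\sum_{i<|s|}\frac{2s_i}{3^{i+1}}+\frac1{2\cdot3^{|s|}},\qquad
 c_s=0.
\]
The rest of the lower bound on mistakes, with $R=1$, uses only elementary
measure theory on a sequence of fair coins. If every set of reals is
Lebesgue measurable, then every real function of these coins is
measurable. The argument then applies to all order-free learners.
\end{proof}

Assuming that an inaccessible cardinal is consistent with ZFC,
\citet{solovay1970} constructed a model of ZF with dependent choice in
which every set of reals is Lebesgue measurable. The order-free normal
form is false in that model.

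The lower bound also requires inputs whose distribution changes with
time. For exchangeable inputs, and in particular for i.i.d.\ inputs,
symmetrization preserves the guarantee.

\begin{proposition}[Exchangeable inputs]\label{prop:exchangeable}
Let $A$ be a deterministic consistent Borel learner for a Borel class.
Let $\bar A$ take the majority of the predictions of $A$ over all
permutations of the history, predicting $0$ in a tie. For every target
and every exchangeable input process, $\bar A$ makes finitely many
mistakes almost surely.
\end{proposition}
\begin{proof}
We use a convergence argument of \citet{blackwell1962}. Let
$\mathcal E_n$ be the $\sigma$-field of events invariant under
permutations of the first $n$ inputs. These $\sigma$-fields decrease to a
limit $\mathcal E_\infty$. Let $D_n$ indicate a mistake of $A$ at round
$n+1$. By exchangeability, $\E[D_n\mid\mathcal E_n]$ is the fraction of
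permutations of the history on which $A$ errs at that round.

Put $U_m=\sup_{n\ge m}D_n$. Reverse martingale convergence gives
\[
 \limsup_{n\to\infty}\E[D_n\mid\mathcal E_n]
 \le\E[U_m\mid\mathcal E_\infty]
\]
almost surely for every $m$. Consistency gives $U_m\downarrow0$, so the
right side tends to zero almost surely. The fraction of erring
permutations is therefore eventually below $1/2$.
\end{proof}

\subsection{Connections to learning theory}
\paragraph{Sublinear and finite mistakes.}
For learners that may use order, these two guarantees are equivalent.
Given a deterministic learner $A$ with $o(n)$ mistakes on every stream,
define a new learner that feeds $A$ only the examples on which the new
learner erred. Infinitely many errors would form a stream on which $A$
errs at every round. Theorem~\ref{thm:main} shows that this conversion
has no measurable order-free substitute.

The new learner needs only the positions, in the sorted multiset, of its
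successive mistakes. Hence, for any class with a consistent Borel
learner, $O(\log n)$ bits beyond the multiset suffice, with a constant
depending on the stream. Part~3 of Theorem~\ref{thm:main} shows that the
logarithmic order is necessary in general.

Our $o(n)$ bound for order-free learners is proved only for locally
countable classes. We do not know whether it extends to every class with
a consistent Borel learner.

\paragraph{Hypothesis-wise guarantees.}
\citet[Theorem~9]{lu2024} proved that a mistake bound depending only on
the target exists exactly for countable unions of classes of finite
Littlestone dimension. The nonsmooth classes meet this condition, but the
resulting learner cannot be made measurable, even if it may use order.

\begin{proposition}[No measurable hypothesis-wise bound]
Suppose that $\sim$ in Theorem~\ref{thm:main} is not smooth. Then
$H(G,\sim)$ is a countable union of classes of Littlestone dimension at
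most one, but no measurable learner has a finite mistake bound depending
only on the target.
\end{proposition}
\begin{proof}
Using choice, enumerate each equivalence class, and let $H_k$ consist of
the hypotheses with the $k$th parameters. Distinct members of $H_k$ have
disjoint positive sets, so its Littlestone dimension is at most one.

For the lower bound, let $\alpha$ be uniform. For each $T$, present the
tests $q_0,\ldots,q_{T-1}$ of a first phase with block $[0,T)$. Given the
preceding tests and the current input, each label is a fair bit. The
total loss therefore has mean $T/2$ and is at least $T/4$ with
probability at least $1/3$. Some $\alpha$ has this property for
infinitely many $T$, so no finite bound holds for $h_{f(\alpha)}$.
\end{proof}

It also matters that the target is fixed. The inputs $(f(0^\omega),t_s)$
form an infinite Littlestone tree, whose finite branches are realized by
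the parameters $f(s0^\omega)$. In the protocol of \citet{bousquet2021},
where only finite prefixes must be realizable, no learner for these
classes can guarantee finitely many mistakes.

\paragraph{Related ideas.}
For computable learning from text, \citet{schaefer1984} and
\citet{fulk1990} showed that being set-driven is a restriction, which
disappears once the learner is also told the length of its input. The
restriction found here has a different source. It does not involve
computability, and it persists when all multiplicities are known.

Condition~\eqref{eq:clash} adapts non-clashing teaching
\citep{kirkpatrick2019} from concepts to streams. The learner in
Lemma~\ref{lem:first} uses identification by enumeration
\citep{gold1967}. The voters in Lemma~\ref{lem:vote} abstain under
disagreement, as in the enumeration algorithm of \citet{li2008}. Another
setting in which choice gives unexpectedly strong predictors is that of
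\citet{hardin2008}.

\subsection{Implications for inductive reasoning}
A means--ends analysis \citep{schulte1999} evaluates a methodological
rule by asking whether it makes an attainable goal unattainable.
Invariance under the order of evidence passes this test when arbitrary
functions count as methods, by Lu's theorem. It fails the test among
measurable methods. On the random stream of Theorem~\ref{thm:main}, a
method obeying the rule does no better than chance on any prediction that
goes beyond deduction. A method that remembers its first positive
observation is eventually always right.

The successful method does not assume that early observations are more
accurate than late ones. Any one positive observation would serve, as
long as the method keeps using the same one. The order of arrival gives
it a way to make that choice and hold to it, and in the nonsmooth case
the unordered evidence offers no measurable replacement.

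\begin{thebibliography}{99}
\bibitem[Blackwell and Dubins(1962)]{blackwell1962}
David Blackwell and Lester Dubins.
\newblock Merging of opinions with increasing information.
\newblock \emph{Annals of Mathematical Statistics}, 33(3):882--886, 1962.

\bibitem[Blum and Blum(1975)]{blum1975}
Lenore Blum and Manuel Blum.
\newblock Toward a mathematical theory of inductive inference.
\newblock \emph{Information and Control}, 28(2):125--155, 1975.

\bibitem[Bousquet et~al.(2021)]{bousquet2021}
Olivier Bousquet, Steve Hanneke, Shay Moran, Ramon van Handel, and Amir
Yehudayoff.
\newblock A theory of universal learning.
\newblock In \emph{Symposium on Theory of Computing}, pages 532--541, 2021.

\bibitem[Fulk(1990)]{fulk1990}
Mark A. Fulk.
\newblock Prudence and other conditions on formal language learning.
\newblock \emph{Information and Computation}, 85(1):1--11, 1990.

\bibitem[Gold(1967)]{gold1967}
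E. Mark Gold.
\newblock Language identification in the limit.
\newblock \emph{Information and Control}, 10(5):447--474, 1967.

\bibitem[Hardin and Taylor(2008)]{hardin2008}
Christopher S. Hardin and Alan D. Taylor.
\newblock A peculiar connection between the axiom of choice and predicting
the future.
\newblock \emph{American Mathematical Monthly}, 115(2):91--96, 2008.

\bibitem[Harrington et~al.(1990)]{hkl1990}
Leo A. Harrington, Alexander S. Kechris, and Alain Louveau.
\newblock A Glimm--Effros dichotomy for Borel equivalence relations.
\newblock \emph{Journal of the American Mathematical Society},
3(4):903--928, 1990.

\bibitem[Kechris(1995)]{kechris1995}
Alexander S. Kechris.
\newblock \emph{Classical Descriptive Set Theory}.
\newblock Springer, 1995.

\bibitem[Kirkpatrick et~al.(2019)]{kirkpatrick2019}
David Kirkpatrick, Hans U. Simon, and Sandra Zilles.
\new block Optimal collusion-free teaching.
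\newblock In \emph{Algorithmic Learning Theory}, pages 506--528, 2019.

\bibitem[Li et~al.(2008)]{li2008}
Lihong Li, Michael L. Littman, and Thomas J. Walsh.
\newblock Knows what it knows: A framework for self-aware learning.
\newblock In \emph{International Conference on Machine Learning},
pages 568--575, 2008.

\bibitem[Littlestone(1988)]{littlestone1988}
Nick Littlestone.
\newblock Learning quickly when irrelevant attributes abound: A new
linear-threshold algorithm.
\newblock \emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem[Lu(2024)]{lu2024}
Zhou Lu.
\newblock When is inductive inference possible?
\newblock \emph{Advances in Neural Information Processing Systems},
37:92721--92744, 2024.

\bibitem[Lu(2026)]{lu2026}
Zhou Lu.
\newblock An order-theoretic characterization of consistent inductive
inference.
\newblock arXiv preprint arXiv:2609.28551, 2026.

\bibitem[Sch\"afer-Richter(1984)]{schaefer1984}
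Gisela Sch\"afer-Richter.
\newblock \emph{\"Uber Eingabeabh\"angigkeit und Komplexit\"at von
Inferenzstrategien}.
\newblock PhD thesis, RWTH Aachen, 1984.

\bibitem[Schulte(1999)]{schulte1999}
Oliver Schulte.
\newblock Means-ends epistemology.
\newblock \emph{The British Journal for the Philosophy of Science},
50(1):1--31, 1999.

\bibitem[Solovay(1970)]{solovay1970}
Robert M. Solovay.
\newblock A model of set-theory in which every set of reals is Lebesgue
measurable.
\newblock \emph{Annals of Mathematics}, 92(1):1--56, 1970.

\bibitem[Weisberg(2009)]{weisberg2009}
Jonathan Weisberg.
\newblock Commutativity or holism? A dilemma for conditionalizers.
\newblock \emph{The British Journal for the Philosophy of Science},
60(4):793--812, 2009.
\end{thebibliography}
\end{document}
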